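# Stability of the adjoint variable in the first approximation: the exact discount threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon problems with a free right end, dynamics with Lipschitz constant $L$, and a bounded payoff discounted at rate $\rho$. The state derivatives of the data are bounded and Lipschitz. We show that asymptotic stability of the *linear* adjoint equation along an optimal pair guarantees a multiplier with $\psi(t)\to0$ if and only if $\rho\ge L/2$ in dimensions $m\ge2$, and if and only if $\rho\ge(5-\sqrt{17})L/2$ in dimension one. For every $\rho<L/2$ there is a smooth problem, of sufficiently high dimension, whose adjoint equation is exponentially stable but whose only multiplier tends to infinity exponentially. We also find the best dimension-free growth exponent for normal problems with a stable adjoint equation.

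**Definitions and notation.** Put $\mathbf T=[0,\infty)$ and $\mathbf X=\mathbb R^m$. Norms are Euclidean or operator norms, and adjoint variables are row vectors. The set $P\subset\mathbb R^p$ is compact, and $\mathfrak U$ is the set of measurable maps $\mathbf T\to P$. The letter $C$ denotes constants that do not depend on time and may change from line to line. Put
$$\rho_1=\frac{5-\sqrt{17}}2=0.438\ldots,\qquad \rho_m=\frac12\quad(m\ge2),\qquad \gamma(\rho)=\min\Big\{\frac{1-\rho}2,\ \frac{2(1-2\rho)}{3-\rho}\Big\}.$$

**The control system.** Consider
$$\dot x=f(t,x,u),\qquad x(0)=0,\qquad t\in\mathbf T,\quad u\in P.$$

Condition **I**: $f$ and $f_x$ are measurable in $t$ and continuous in $(x,u)$. Moreover, $\|f(t,0,u)\|\le C$, $\|f_x\|\le L$, and $f_x$ is Lipschitz in $x$ with constant $C$.

**The control problem.** The objective is
$$J(u)=\int_{\mathbf T}g(t,x(t),u(t))\,dt\to\max .$$

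Condition **II**: $g$ and $g_x$ are measurable in $t$ and continuous in $(x,u)$. For a given $\rho>0$ we have $|g|+\|g_x\|\le Ce^{-\rho t}$, and $g_x$ is Lipschitz in $x$ with constant $Ce^{-\rho t}$.

A change of the time unit replaces $(L,\rho)$ by $(1,\rho/L)$. **We take $L=1$ unless $L$ is written explicitly.**

Fix an optimal pair $(x^0,u^0)$ and let $\mathcal H=\psi f+\lambda g$. Write $f_x(t)$ and $g_x(t)$ for the derivatives along this pair. A *multiplier* is a nonzero pair $(\lambda,\psi)$, with $\lambda\in\{0,1\}$, such that almost everywhere
$$\dot\psi=-\psi f_x(t)-\lambda g_x(t),\tag{1}$$
$$\mathcal H(x^0(t),t,u^0(t),\lambda,\psi(t))=\max_{u\in P}\mathcal H(x^0(t),t,u,\lambda,\psi(t)).\tag{2}$$
By Halkin's theorem, every optimal pair has a multiplier ([5]; for data measurable in $t$, see [3, Theorem 1]).

**Transversality conditions.** Khlopin [1] studied the conditions
$$\lim_{t\to\infty}\psi(t)=0\tag{3}$$
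and, for a given sequence $\tau_n\uparrow\infty$,
$$\liminf_{n\to\infty}\|\psi(\tau_n)\|=0.\tag{4}$$
His hypotheses require $\psi$ to be stable as a component of the nonlinear system of the maximum principle. We determine when stability of the linear equation (1) is enough. Let $\dot A=f_x(t)A$, with $A(0)$ the identity matrix. Two solutions of (1) with the same $\lambda$ differ by a constant row times $A^{-1}(t)$.

Condition **III** (stability): $\sup_t\|A^{-1}(t)\|<\infty$.

Condition **III′** (asymptotic stability): $\|A^{-1}(t)\|\to0$ as $t\to\infty$.

Condition **IV** (normality): there is no multiplier with $\lambda=0$.

Condition II remains true when $\rho$ is decreased. In Lemmas 1–3 and the accompanying estimates we therefore assume I–IV with $0<\rho\le1/2$.

**Lemma 1.** *There is a nonincreasing function $\eta$ with $\eta(t)\to0$ such that*
$$\|A(t)A^{-1}(s)\|\le k_T(t):=\min\{e^{T-t},\ \eta(t)e^t\}\qquad(0\le t\le s\le T).$$

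*Proof.* The bound $e^{s-t}$ is Gronwall's inequality. For every $y$, the function $e^{-t}\|A(t)y\|$ is nonincreasing. Hence $\eta(t)=\sup_{s\ge t}e^{-t}\|A(t)A^{-1}(s)\|$ is nonincreasing, and it is finite by III.

Suppose $\eta$ does not tend to zero. Then there are $c>0$, times $s_n\ge t_n\to\infty$ and unit vectors $v_n$ such that $y_n=A^{-1}(s_n)v_n$ satisfies $e^{-t_n}\|A(t_n)y_n\|\ge c$. By III we may assume $y_n\to y$. Monotonicity gives $e^{-t}\|A(t)y\|\ge c$ for all $t$. But
$$e^{-s_n}\|A(s_n)y\|\le e^{-s_n}+\|y-y_n\|\to0,$$
a contradiction. $\square$

We have $k_T(t)\le Ce^{T/2-|t-T/2|}$, and $e^{-T/2}k_T(T/2+s)\to0$ for each fixed $s$. Dominated convergence gives
$$\int_0^Tk_T\,dt=o(e^{T/2}),\qquad \int_0^Tk_T^2\,dt=o(e^{T}).\tag{5}$$
A solution of (1) with $\lambda=1$ satisfies $\psi(t)A(t)=\psi(0)-\int_0^tg_xA\,ds$. Therefore, for $t\le T$,
$$\|\psi(t)A(t)A^{-1}(T)\|\le C+C\int_0^Te^{-\rho s}k_T(s)\,ds\le Ce^{(1-\rho)T/2}.\tag{6}$$

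Let $\Psi_\theta$ be the set of solutions of (1) with $\lambda=1$ that satisfy (2) almost everywhere on $[0,\theta]$. We identify solutions with their initial values. These sets are nonempty, closed and convex, and they decrease to the set $\Psi$ of multipliers with $\lambda=1$.

By IV and compactness of the unit sphere, there is $\theta_0$ such that no nonzero solution with $\lambda=0$ satisfies (2) on $[0,\theta_0]$. For $\theta\ge\theta_0$ the set $\Psi_\theta$ is compact, since normalizing an unbounded sequence in it would produce such a solution.

Fix $\theta\ge\theta_0$. Constants may now depend on $\theta$. Let $x$ be the motion generated by $u^0$ with $x(\theta)=x^0(\theta)+\xi$, and put
$$W(\xi)=\int_\theta^\infty\big[g(t,x,u^0)-g(t,x^0,u^0)\big]\,dt .$$
This function is continuous by II. The next lemma uses the classical cone argument from the proof of the maximum principle.

**Lemma 2.** *As $\xi\to0$, we have $W(\xi)\le\max_{\psi\in\Psi_\theta}\psi(\theta)\xi+o(\|\xi\|)$.*

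*Proof.* Let $\xi_n\to0$, $\xi_n/\|\xi_n\|\to v$ and $a>\max_{\Psi_\theta}\psi(\theta)v$. It suffices to show that $W(\xi_n)\le a\|\xi_n\|$ for large $n$.

For $u\in\mathfrak U$, let $\Delta_uf$ and $\Delta_ug$ be the increments of $f$ and $g$ along $x^0$ when $u^0$ is replaced by $u$. Let $w_u\in\mathbb R^{m+1}$ be the value at $\theta$ of the solution of
$$\dot y=f_xy+\Delta_uf,\qquad \dot y_0=g_xy+\Delta_ug,\qquad y(0)=0,\quad y_0(0)=0 .$$
For any real $\lambda$ and any solution of (1),
$$(\psi(\theta),\lambda)\,w_u=\int_0^\theta(\psi\Delta_uf+\lambda\Delta_ug)\,dt.$$
Let $\mathcal K$ be the convex cone generated by all $w_u$ and by $(0,-1)$. Its polar consists of the pairs $(\psi(\theta),\lambda)$ for which $\lambda\ge0$ and (2) holds almost everywhere on $[0,\theta]$. Every nonzero element of the polar has $\lambda>0$, and hence has a negative product with $(v,-a)$.

By separation, $(v,-a)$ is interior to $\mathcal K$. It is therefore a strictly positive combination of $m+1$ linearly independent elements of $\mathcal K$. These elements are nonnegative combinations of finitely many generators $w_{u_1},\dots,w_{u_l},(0,-1)$.

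For small $\alpha_i\ge0$, use on $[0,\theta]$ the generalized control $(1-\sum_{i=1}^l\alpha_i)\delta_{u^0}+\sum_{i=1}^l\alpha_i\delta_{u_i}$. Let $\Delta x$ and $\Delta J$ be the resulting increments of $x(\theta)$ and of the payoff on $[0,\theta]$. The map $(\alpha_0,\dots,\alpha_l)\mapsto(\Delta x,\Delta J-\alpha_0)$ extends to a $C^1$ map near zero, and its partial derivatives at zero are the chosen generators.

Restrict this map to the span of the $m+1$ combinations above and apply the inverse function theorem. For large $n$ it gives small nonnegative parameters with
$$\Delta x=\xi_n,\qquad \Delta J-\alpha_0=-a\|\xi_n\|.$$
On a finite interval, the trajectory and payoff of a generalized control are limits of those of ordinary controls [6]. Optimality of $u^0$ and continuity of $W$ now give $\Delta J+W(\xi_n)\le0$. Hence $W(\xi_n)\le a\|\xi_n\|$. $\square$

We test optimality with perturbations prescribed at a late time. For $T>\theta$ and $\zeta\in\mathbf X$, let $x^0+d$ be the motion generated by $u^0$ with $d(T)=\zeta$. Then $\dot d=f_xd+r$ with $\|r\|\le C\|d\|^2$, so
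$$d(t)=A(t)A^{-1}(T)\zeta-\int_t^TA(t)A^{-1}(s)r(s)\,ds.\tag{7}$$

**Lemma 3.** *For every solution $\psi$ of (1) with $\lambda=1$,*
$$W(d(\theta))\ge\psi(\theta)d(\theta)-\psi(T)\zeta-C\int_\theta^T(\|\psi\|+e^{-\rho t})\|d\|^2dt-Ce^{-\rho T}\|\zeta\|^\rho .$$

*Proof.* We have $(\psi d)^{\cdot}=-g_xd+\psi r$. Thus the integrand of $W$ equals $-(\psi d)^{\cdot}+\psi r+O(e^{-\rho t}\|d\|^2)$, and we integrate this over $[\theta,T]$. For $t\ge T$ we have $\|d(t)\|\le\|\zeta\|e^{t-T}$. The remaining integral therefore has modulus at most
$$Ce^{-\rho T}\int_{\mathbb R}e^{-\rho s}\min\{1,\|\zeta\|e^s\}\,ds=\frac{Ce^{-\rho T}\|\zeta\|^\rho}{\rho(1-\rho)}.\qquad\square$$

**Proposition 1.** *Under conditions I–IV with $\rho\le1/2$, every multiplier satisfies $\|\psi(t)\|\le Ce^{\gamma(\rho)t}$.*

*Proof.* The exponent $(1-\rho)/2$ follows from (6) with $t=T$. It remains to treat the case $\gamma:=\gamma(\rho)=2(1-2\rho)/(3-\rho)$, in which $0\le\gamma<1/2$.

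Let $\|\zeta\|=\varepsilon=ce^{(\gamma/2-1)T}$, where $c\in(0,1)$ will be chosen small. The constants below do not depend on $c$. Put
$$N(t)=\int_t^Te^{\gamma s}\|d(s)\|^2ds,\qquad h(t)=\min\{e^{(1-\gamma)T-t},\ e^{(1-2\gamma)t}\}.$$
For $t\le s\le T$ we have $\min\{e^{s-t},e^t\}\le e^{\gamma s}h(t)$; for the second branch of $h$, bound the minimum by $e^{\gamma(s-t)+(1-\gamma)t}$. So (7) and Lemma 1 give
$$\|d(t)\|\le\varepsilon k_T(t)+Ch(t)N(t).$$
Splitting the integrals at $T/2$, we find
$$\int_0^Te^{\gamma t}k_T^2\,dt\le Ce^{(1+\gamma/2)T},\qquad \int_0^Te^{\gamma t}h^2\,dt\le Ce^{(1-3\gamma/2)T}.$$
Since $N$ is nonincreasing, the function $\tilde N=e^{(1-3\gamma/2)T}N$ satisfies $\tilde N\le C_1(c^2+\tilde N^2)$. It is continuous and vanishes at $T$. If $2C_1c<1$, it never takes the value $2C_1c^2$. Consequently
$$N(\theta)\le2C_1c\,\varepsilon e^{\gamma T},\qquad \|d(\theta)\|\le C\varepsilon e^{\gamma T}\to0\quad(T\to\infty).$$

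Choose $\zeta$ so that $-\psi(T)\zeta=\varepsilon\|\psi(T)\|$, and put $M(T)=\max_{t\le T}e^{-\gamma t}\|\psi(t)\|$. By Lemma 2, $W(d(\theta))\le C\|d(\theta)\|$ for large $T$. The value of $\gamma$ gives $e^{-\rho T}\varepsilon^\rho=c^{\rho-1}\varepsilon e^{\gamma T}$. Dividing the inequality of Lemma 3 by $\varepsilon e^{\gamma T}$, we obtain
$$e^{-\gamma T}\|\psi(T)\|\le C+CcM(T)+Cc^{\rho-1}$$
for all large $T$. If $Cc\le1/2$, this shows that $M$ is bounded. $\square$

**Proposition 2.** *Under conditions I–IV with $\rho\ge\rho_m$,*
$$\lim_{T\to\infty}\ \min_{\psi\in\Psi}\|\psi(T)\|=0 .$$

*Proof.* We may assume $\rho=\rho_m$. Fix $\psi^1\in\Psi$ and an arbitrarily large number $c$. Take $\zeta=\varepsilon v$, where $\|v\|=1$ and $\varepsilon=ce^{-\rho T/(1-\rho)}$. Then $e^{-\rho T}\varepsilon^\rho=c^{\rho-1}\varepsilon$. We first show that, uniformly in $v$ as $T\to\infty$,
$$d(\theta)=\varepsilon A(\theta)A^{-1}(T)v+o(\varepsilon),\qquad \int_\theta^T(\|\psi^1\|+e^{-\rho t})\|d\|^2dt=o(\varepsilon).\tag{8}$$

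*The case $m\ge2$.* Here $\varepsilon=ce^{-T}$, and $\psi^1$ is bounded by Proposition 1. Put $N(t)=\int_t^T\|d\|^2ds$. By (7), $\|d(t)\|\le k_T(t)(\varepsilon+CN(t))$, and so
$$N(t)\le(\varepsilon+CN(t))^2\int_0^Tk_T^2\,ds .$$
By (5), $\varepsilon\int_0^Tk_T^2\to0$. For large $T$, the continuous function $CN$ therefore never reaches $\varepsilon$. Hence $N(\theta)\le4\varepsilon^2\int_0^Tk_T^2=o(\varepsilon)$. Together with (7), this proves (8).

*The case $m=1$.* The number $\rho_1$ solves $(1-\rho)(1-\rho/2)=\rho$, so $\varepsilon=ce^{-(1-\rho/2)T}$. Put $k(t)=A(t)/A(T)$, so that $0<k\le k_T$. Formula (7) becomes
$$d(t)/k(t)=\zeta-\int_t^Tr/k\,ds.$$
As long as $|d|\le2\varepsilon k$ on $[t,T]$, the integral is $O(\varepsilon^2e^{T/2})=o(\varepsilon)$. For large $T$, continuity then gives $|d|\le2\varepsilon k$ on all of $[\theta,T]$, and the first relation in (8) follows. By (6) and the bound on $k_T$,
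$$(|\psi^1(t)|+e^{-\rho t})k(t)\le Ce^{(1-\rho)T/2}.$$
So the integral in (8) is at most $C\varepsilon^2e^{(1-\rho)T/2}\int_0^Tk_T$. This is $o(\varepsilon)$ by (5).

In both cases, Lemma 2 gives $\psi\in\Psi_\theta$, depending on $T$ and $v$, such that $W(d(\theta))\le\psi(\theta)d(\theta)+o(\varepsilon)$. Apply Lemma 3 to $\psi^1$, and use (8) and the identity
$$(\psi-\psi^1)(\theta)A(\theta)A^{-1}(T)=(\psi-\psi^1)(T).$$
We get, uniformly in $v$ and with $C$ independent of $c$,
$$\max_{\psi\in\Psi_\theta}\psi(T)v\ge-Cc^{\rho-1}-o(1).$$
If the convex compact set $\{\psi(T):\psi\in\Psi_\theta\}$ does not contain zero, take $v$ opposite to its point of least norm. This gives $\min_{\Psi_\theta}\|\psi(T)\|\le Cc^{\rho-1}+o(1)$. Since $c$ is arbitrary, the minimum tends to zero.

Finally, the compact sets $\Psi_\theta$ converge to $\Psi$ in the Hausdorff metric as $\theta\to\infty$. By III, solutions with close initial values are uniformly close on $\mathbf T$. So the minimum over $\Psi$ also tends to zero. $\square$

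**Corollary 1.** *Under conditions I–IV with $\rho\ge\rho_m$, for every sequence $\tau_n\uparrow\infty$ some multiplier satisfies (4).*

*Proof.* Choose $\psi^n\in\Psi$ with $\psi^n(\tau_n)\to0$. A subsequence converges in $\Psi$, and by III the convergence is uniform on $\mathbf T$. Its limit satisfies (4). $\square$

**Corollary 2.** *Under conditions I, II, III′ with $\rho\ge\rho_m$, some multiplier satisfies (3). If IV also holds, every multiplier does.*

*Proof.* If IV fails, a multiplier with $\lambda=0$ has the form $\psi(0)A^{-1}(t)$ and tends to zero. If IV holds, the diameter of $\{\psi(T):\psi\in\Psi\}$ tends to zero, and Proposition 2 applies. $\square$

**Examples below the threshold.** Call a problem *strongly regular* if it has the following properties:

- Conditions I and II hold, $f$ and $g$ are $C^\infty$, and $f_x$ and $e^{\rho t}g$ are bounded with all their derivatives.
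- It has exactly one optimal pair and exactly one multiplier, and this multiplier has $\lambda=1$.
- $\|A^{-1}(t)\|\le e^{-\sigma t}$ for some $\sigma>0$.

**Proposition 3.**

*(a) For every $m\ge1$ and $0<\rho<\rho_m$, there is a strongly regular problem in $\mathbb R^m$ with $\limsup_{t\to\infty}t^{-1}\log\|\psi(t)\|>0$.*

*(b) For every $0<\rho<1/2$ and $0<\gamma'<\gamma(\rho)$, there is a strongly regular problem, of dimension depending on $\rho$ and $\gamma'$, with $\|\psi(t)\|\ge e^{\gamma't}$ for all large $t$. It is affine in the control and has a quadratic control cost.*

*Proof.* We build a block on a finite interval and repeat it on growing time scales. In a block, each coordinate expands, contracts and expands again. A reward received at its peak is taken back later, and its adjoint variable is nonzero in between. Because the payoff is bounded, the repayment saturates, which leaves a possible profit. A quadratic coupling removes this profit by increasing the repayment of the preceding coordinate.

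*Step 1: exponents.* Put $\gamma_0=-\rho$ and
$$\Gamma(s)=\frac{1-2\rho+(1-\rho)s/2}{2-\rho}.$$
We need numbers $\gamma_1,\dots,\gamma_m\in(-\rho,(1-\rho)/2)$ such that
$$\gamma_1<\max\{0,\Gamma(\gamma_0)\},\qquad \gamma_j<\Gamma(\gamma_{j-1})\quad(j\ge2),\qquad \gamma_m>0 .$$

For (a) with $m=1$, we have $\Gamma(\gamma_0)=(\rho^2-5\rho+2)/(4-2\rho)>0$, so any small $\gamma_1>0$ will do. For (a) with $m=2$, we have $\Gamma(0)>0$, so we take $\gamma_1<0<\gamma_2$ close to zero. In these two cases fix any $\gamma'\in(0,\gamma_m)$. Larger $m$ in (a) is treated in Step 5.

For (b), take $\gamma_m\in(\gamma',\gamma(\rho))$. The function $\Gamma(s)-s$ decreases and vanishes at $2(1-2\rho)/(3-\rho)$. So we may take an arithmetic progression from $\gamma_0$ to $\gamma_m$ with step less than $\Gamma(\gamma_m)-\gamma_m$. In this case $\gamma_1<\Gamma(\gamma_0)$.

*Step 2: one block.* Fix a smooth $\beta\ge0$ supported in $(0,1)$ with integral $1$. Fix a smooth odd nondecreasing function $\phi$, concave on $[0,\infty)$, with $\phi(s)=s$ on $[0,1]$ and $\phi(s)=2$ for $s\ge3$. Put
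$$q=\phi^2,\qquad \chi(s)=|s|+2-\phi(|s|).$$
Thus $\chi$ is smooth, $|\chi'|\le1$, $\chi=2$ on $[-1,1]$, and $\chi(s)=|s|$ for $|s|\ge3$. Fix $\kappa\in(0,1/4]$ with $\kappa e^4\max\beta\cdot\max|q'|\le1$.

For large $T$ and $0\le j\le m$, put
$$T_j=2^{j-m}T,\qquad \mu_j=e^{\gamma_jT_j},\qquad R_j=T_j+\frac{\gamma_j+\rho}{1-\rho}\,T_j,\qquad \varepsilon_j=e^{T_j-R_j}.$$
For $j\ge1$ we have $T_j+3\le R_j\le3T-5$ and
$$\mu_j\varepsilon_j=e^{-\rho R_j}=e^{-\rho T_j}\varepsilon_j^\rho,\qquad \mu_je^{-T_{j-1}}\le e^{-\rho T_{j-1}}.\tag{9}$$
For $1\le j\le m$, define smooth nonnegative functions on $[0,3T]$ by
$$\ell_j(t)=\begin{cases}T_{j-1}-\chi(t-T_{j-1}),&t\le\frac32T_{j-1},\\[2pt] \chi(t-T_j),&t\ge\frac32T_{j-1}.\end{cases}$$
The dynamics of the block are
$$\dot x_j=\dot\ell_j(t)x_j+\kappa e^2\beta(t-T_j)\,q(e^2x_{j+1}),$$
with the last term absent for $j=m$. Its integrand is $G=\sum_{j=1}^mG_j$, where
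$$G_j=\mu_je^{-T_{j-1}}\beta(t-T_{j-1})\phi(e^2x_j)-\mu_j\varepsilon_j\beta(t-R_j)\phi(e^{R_j-t}x_j)-6e^{2-\rho t}q(e^2x_j).$$

While the $j$-th coupling acts, $\dot\ell_j=\dot\ell_{j+1}=0$. So each row and each column of the Jacobian has at most one nonzero entry, of modulus at most $1$. The Jacobian therefore has norm at most $1$. Its derivatives are bounded uniformly in $T$. By (9), so are $e^{\rho t}G$ and its derivatives.

*Step 3: the payoff of a block.* We claim that there are $a>0$ and an odd positive integer $n$ such that, for all large $T$ and **every** initial state $\xi$,
$$\int_0^{3T}G\,dt\le e^{-aT}\|\xi\|^{1+1/n}.\tag{10}$$
For $1\le j\le m$, put
$$b_j=e^{T_{j-1}}\xi_j,\qquad w_{j-1}=\kappa q(b_j)\in[0,1],\qquad w_m=0,\qquad \zeta_j=\xi_j+w_j,\qquad \nu_j=\min\{|\zeta_j|,1\}.$$
The system is solved explicitly: $x_j=e^{\ell_j}\xi_j$ for $t\le T_j$, and $x_j=e^{\ell_j}\zeta_j$ for $t\ge T_j+1$.

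On $[T_{j-1},T_{j-1}+1]$ we have $e^2x_j=b_j$. If $|\zeta_j|>\varepsilon_j$, then $|x_j|\ge1$ on the unit interval starting at $T_j+3-\log\nu_j$, and this interval lies in the block. Keeping the last term of $G_j$ only on these two intervals, we find that $E_j=\int_0^{3T}G_j\,dt$ satisfies
$$E_j\le\mu_je^{-T_{j-1}}\phi(b_j)-\mu_j\varepsilon_j\phi(\zeta_j/\varepsilon_j)-6e^{-\rho T_{j-1}}q(b_j)-6e^{-\rho T_j}\nu_j^\rho\,\mathbf 1_{\{|\zeta_j|>\varepsilon_j\}}.\tag{11}$$
Define
$$\Pi_j(w)=\min\{\mu_jw,\ e^{-\rho T_j}w^\rho\},\qquad Q_j=2\mu_j|\xi_j|\,\mathbf 1_{\{|\xi_j|>\varepsilon_j,\ |b_j|\le1\}}.$$
The function $\Pi_j$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. We check in three cases that
$$E_j+\Pi_j(w_j)+e^{-\rho T_{j-1}}q(b_j)\le Q_j.\tag{12}$$

- Suppose $|b_j|>1$. By (9), the first two terms of (11) and $\Pi_j(w_j)$ add up to at most $5e^{-\rho T_{j-1}}$. Since $q(b_j)\ge1$, the left side of (12) is nonpositive.
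- Suppose $|b_j|\le1$ and $|\zeta_j|\le\varepsilon_j$. The first two terms of (11) add up to $\mu_j\xi_j-\mu_j\zeta_j=-\mu_jw_j$. The left side is again nonpositive.
- Suppose $|b_j|\le1$ and $|\zeta_j|>\varepsilon_j$. Then $w_j\le\nu_j+|\xi_j|$, so $\Pi_j(w_j)\le e^{-\rho T_j}\nu_j^\rho+\mu_j|\xi_j|$. Also $\mu_j\varepsilon_j\le e^{-\rho T_j}\nu_j^\rho$ by (9). The left side is at most $2\mu_j|\xi_j|-3\mu_j\varepsilon_j\le Q_j$.

Next, if $\gamma_j<\Gamma(\gamma_{j-1})$ and $T$ is large, then
$$Q_j\le\Pi_{j-1}(w_{j-1}).\tag{13}$$
Indeed, suppose $Q_j\ne0$. Then $w_{j-1}=\kappa b_j^2=\kappa e^{T_j}\xi_j^2$ and $|\xi_j|>\varepsilon_j$. Moreover, $|b_j|^{2\rho}\ge|b_j|$. Hence
$$\frac{\mu_{j-1}w_{j-1}}{Q_j}\ge\frac\kappa2\exp\Big(\frac{2-\rho}{1-\rho}\big(\Gamma(\gamma_{j-1})-\gamma_j\big)T_j\Big),$$
$$\frac{e^{-\rho T_{j-1}}w_{j-1}^\rho}{Q_j}\ge\frac{\kappa^\rho}2\exp\Big(\Big(\frac{1-\rho}2-\gamma_j\Big)T_j\Big).$$
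Both lower bounds tend to infinity with $T$, which proves (13).

Summing (12) and using (13) for $j\ge2$, we get
$$\sum_{j=1}^mE_j\le Q_1-e^{-\rho T_0}q(b_1).$$
If $\gamma_1<\Gamma(\gamma_0)$, then (13) gives $Q_1\le\mu_0w_0\le e^{-\rho T_0}q(b_1)$. The payoff is then nonpositive, and (10) holds with $n=1$.

Otherwise $\gamma_1<0$. Choose an odd $n$ with $\gamma_1+\frac{\gamma_1+\rho}{n(1-\rho)}<0$. Then (10) follows from $Q_1\le2\mu_1\varepsilon_1^{-1/n}|\xi_1|^{1+1/n}$.

*Step 4: the problem on $\mathbf T$.* Choose $\Lambda\ge\max\{1,3/a\}$ and $\delta\in(0,\rho/2)$ such that
$$\frac{\gamma_m\Lambda-\rho}{1+\Lambda}-\delta>(1+\delta)\gamma'.\tag{14}$$
Let $t_0$ be large and put $t_k=(1+3\Lambda)^kt_0$. Take $P=[-1,1]^m$. On $[0,t_0]$ use the dynamics
$$\dot x_j=x_j+e^t\beta(t)u_j^n$$
and the integrand $-6e^{2-\rho t}\sum_jq(e^2x_j)$. On $[t_k,t_{k+1}]$ use the block with $T=\Lambda t_k$, shifted by $t_k$, with its integrand multiplied by $e^{-\rho t_k}$. The formulas agree near the junctions. Finally, on all of $\mathbf T$ subtract the control cost $Ke^{-\rho t}\sum_ju_j^{n+1}$, where $K=e\max\beta$. Conditions I and II and the required smoothness bounds hold.

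For a control $u$, let $S(u)$ be its total control cost, and put $z=e^{-1}x(1)$. Then $z_j=\int\beta u_j^n\,dt$, and Jensen's inequality gives
$$S(u)\ge\sum_j|z_j|^{1+1/n}\ge\|z\|^{1+1/n}.$$
For $t\ge1$ we have $f(t,0,u)=0$, so $\|x(t_k)\|\le e^{t_k}\|z\|$. By (10), for large $t_0$,
$$J(u)\le-S(u)+\|z\|^{1+1/n}\sum_{k\ge0}e^{(2-a\Lambda)t_k}\le-\tfrac12S(u).$$
Since $J(0)=0$, the only optimal pair is $(x^0,u^0)=(0,0)$.

*Step 5: the adjoint variable.* Since $q'(0)=0$, the matrix $A$ is diagonal, and $A(t)=e^tA(0)$ on $[0,t_0]$. Within a block its entries are multiplied by $e^{\ell_j}\ge1$. Over the whole block they are multiplied by at least $e^{2T}$. So they are at least $e^{2t_k/3}$ on $[t_k,t_{k+1}]$, and
$$\|A^{-1}(t)\|\le e^{-\sigma t},\qquad \sigma=\frac2{3+9\Lambda}.$$

Because $n$ is odd, (2) forces $\psi=0$ wherever $\beta>0$. This excludes $\lambda=0$ and determines $\psi$ uniquely, with $\psi=0$ on $[0,t_0]$. In the $k$-th block, in local time $s=t-t_k$, equation (1) reads
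$$\frac d{ds}\big(e^{\ell_j}\psi_j\big)=e^{-\rho t_k}\mu_j\big[\beta(s-R_j)-\beta(s-T_{j-1})\big].$$
Hence $\psi(t_k)=0$ for all $k$, and
$$|\psi_m(t_k+s)|\ge\exp\big(\gamma_mT-\rho t_k-(s-T)-2\big)\qquad(T\le s\le R_m).$$
Put $c_k=t_k+T=(1+\Lambda)t_k$. Then $\delta c_k\le\rho T\le R_m-T$. By (14), for all large $k$,
$$\|\psi(t)\|\ge e^{\gamma't}\quad\text{on }[c_k,(1+\delta)c_k].\tag{15}$$

This proves (a) for $m\le2$. For larger $m$, append independent coordinates with dynamics $\dot x=x+e^t\beta(t)u$, $|u|\le1$, and integrand $-e^{-\rho t}u^2$.

For (b), choose an integer $l$ with $(1+\delta)^l\ge1+3\Lambda$. Take the direct product of $l$ copies of the problem, with $t_0$ replaced by $(1+\delta)^it_0$ for $0\le i<l$, and add their payoffs. The product is strongly regular and has $n=1$. The intervals (15) of its factors cover a half-line. $\square$

**Corollary 3.** *Fix $m\ge1$ and $L,\rho>0$, and consider all problems in $\mathbb R^m$ satisfying I and II. The following are equivalent:*

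1. *$\rho\ge\rho_mL$.*
2. *Every optimal pair satisfying III′ has a multiplier with property (3).*
3. *Every optimal pair satisfying III and IV has, for each sequence $\tau_n\uparrow\infty$, a multiplier with property (4).*

*For $\rho<L/2$, the supremum of $\limsup_{t\to\infty}t^{-1}\log\|\psi(t)\|$ over all dimensions and all multipliers of optimal pairs satisfying I–IV equals*
$$\min\Big\{\frac{L-\rho}2,\ \frac{2L(L-2\rho)}{3L-\rho}\Big\}.$$

*Proof.* Rescale time so that $L=1$. The equivalence follows from Corollaries 1 and 2 and Proposition 3(a). The last statement follows from Propositions 1 and 3(b). $\square$

**Remark.** For any $\rho<1$, conditions I–IV do not imply (3), and conditions I–III do not imply (4). To see this, choose a smooth $\ell\ge0$ with $|\dot\ell|\le1$ and $\ell=0$ on $[0,1]$. Since $\rho<1$, we can arrange times $1<s_k<s_k+1<\tau_k<s_{k+1}$ such that $\ell=\rho s_k$ on $[s_k,s_k+1]$ and $\ell(\tau_k)=0$. Consider
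$$\dot x=\dot\ell x+\beta(t)u,\quad |u|\le1,\qquad g=-2\beta(t)|u|+\sum_{k\ge0}(-1)^ke^{-\rho s_k}\beta(t-s_k)\phi(x).$$
Put $z=x(1)$. By concavity, the numbers $e^{-\rho s_k}\phi(e^{\rho s_k}|z|)$ are nonincreasing and at most $|z|$. The alternating series bound gives $J\le-|z|$, so $u^0=0$ is optimal. Conditions I–IV hold. However,
$$\psi(\tau_k)=\psi(0)-\sum_{i\le k}(-1)^i,$$
so no multiplier satisfies (3).

Now take $P=\{0\}$ and delete the signs $(-1)^k$. Conditions I–III still hold, but $\psi(\tau_k)=\psi(0)-\lambda(k+1)$. So no multiplier satisfies (4).

**Comparison with earlier work.** Conditions at infinity in terms of Lyapunov exponents go back to Smirnov [7]. The results closest to ours are [1, Propositions 2 and 3] and their later forms in [2] and [3, Corollary 4]. They need no exponential discount, but they require $\psi$ to be stable under perturbations of $x$ and $\lambda$ as well. Corollary 3 says exactly when, for normal problems in the class I–II, that hypothesis can be replaced by stability of the linear equation. The introduction of [2] mentions negative Lyapunov exponents as a test for stability. Proposition 3 shows that such a test cannot rest on the homogeneous part of (1) alone.

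It is noted in [2, 3] that (4) cannot in general be strengthened to (3). The Remark shows the same within the discounted normal class.

For $\rho>L$, condition (3) follows without any stability assumption from the dominating discount theory of Aubin and Clarke [8], Aseev and Kryazhimskii [9], and Aseev and Veliov [10]. There the multiplier is given by $\psi(0)=\int_0^\infty g_xA\,dt$. The Remark shows that this integral may diverge under I–IV for every $\rho<L$. The boundary condition in [4] needs no asymptotic assumptions. It locates $\psi(0)$ in a convex hull of limiting gradients and does not assert (3) or (4).

Combining a quadratic coupling with alternating expansion and contraction on growing intervals is Perron's idea [11], from his counterexample to stability in the first approximation. In Proposition 3 the coupling serves to make a prescribed extremal globally optimal.
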